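# TRACKING SUPPORT BOUNDARIES WITH CORNERS AND CUSPS AT THE MINIMAX RATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We observe a planar Poisson process of intensity $\nu f$, where $f$ is bounded away from zero near the boundary of its support. Cheng and Hall showed that a boundary with bounded curvature between corners can be tracked, and its corners located, with error $O\{(\nu^{-1}\log\nu)^{2/3}\}$, provided no corner is a cusp. We treat closed boundaries made of finitely many arcs of any known Hölder smoothness $\beta>1$, which meet at separated corners or at cusps of finite order. A corner has order $\gamma$ if its width at distance $t$ from the tip is of size $t^\gamma$. We give a tracking method that locates such a corner at rate $\nu^{-(\beta+1-\gamma)/(\beta+1)}$ if $\gamma<\beta$. If $\gamma\ge\beta$, the rate is $\nu^{-1/(\gamma+1)}$ for an outward cusp and $\nu^{-\beta/\{\gamma(\beta+1)\}}$ for an inward one. The Hausdorff error is of the order of the largest of these rates and $(\nu^{-1}\log\nu)^{\beta/(\beta+1)}$. Matching lower bounds hold up to constant factors. The method needs a bound on the regularity constants and a segment crossing the boundary, but not the number, orders or types of the corners.

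**KEYWORDS.** Boundary, corner, cusp, Hausdorff distance, minimax rate, Poisson process, support, tracking, unpredictable path.

**SHORT TITLE.** Tracking into cusps.

## 1. Introduction

A method that follows the edge of a point cloud depends on seeing data on one side of its path and empty space on the other. At an ordinary corner this contrast is lost for only a few bandwidths, and the gap can be bridged by extrapolation. At a cusp the two sides of the boundary are tangent, and the contrast may be lost over a much longer stretch. If the cusp points outwards, its tip contains almost no data. If it points inwards, it is a thin empty channel, and it has to be distinguished from the many such channels that a random point cloud contains by chance.

Cheng and Hall (2006, Theorem 3.1) analysed tracking for a fixed boundary segment with bounded curvature between corners and no cusps. For Poisson data of intensity proportional to $\nu$, their algorithm counts the corners correctly and estimates both corners and curve with error $O\{(\nu^{-1}\log\nu)^{2/3}\}$. We strengthen that theorem in four ways. To avoid end effects we work with a closed curve.

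1. Cusps of finite order are allowed, pointing in either direction.
2. Corners are located without a logarithmic factor. Under bounded curvature, an ordinary corner is found with error $O_p(\nu^{-2/3})$.
3. The arcs may have any known smoothness $\beta>1$, and the bounds are uniform over classes of boundaries with separated corners.
4. The rate for each kind of corner, and the resulting Hausdorff rate, are shown to be minimax optimal up to constant factors.

The rates reveal an asymmetry that cannot be seen at ordinary corners. Inward and outward cusps are equally hard to locate while their order is at most $\beta$. Beyond that order, inward cusps are harder by a power of $\nu$.

Like the earlier method, ours uses only data near the boundary and near an initial transect, and its number of steps is inversely proportional to the bandwidth. Each step is more expensive, however, and the output is a set of points and short arcs rather than an ordered polygon. Our contribution is theoretical.

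For boundaries without corners the rates are well known. Korostelev and Tsybakov (1993) obtained the uniform rate $(\nu^{-1}\log\nu)^{\beta/(\beta+1)}$ for graphs of Hölder functions. Hall, Park and Stern (1998) and Jirak, Meister and Reiß (2014) studied one-sided local polynomial fits, whose pointwise error carries no logarithm when the smoothness is known. Our final fit at a corner is a variant of theirs. Coordinate-free estimators were analysed by Rodríguez-Casal (2007), Aaron and Bodart (2016) and Aamari, Aaron and Levrard (2023). Their planar rate $(\nu^{-1}\log\nu)^{2/3}$ rests on smoothness, rolling-ball or reach conditions that exclude corners. Under weaker conditions that admit ordinary corners, Cuevas and Rodríguez-Casal (2004) obtained $(\nu^{-1}\log\nu)^{1/2}$; see also Brunel (2019) on convex polytopes. Bertin and Klutchnikoff (2026) study density estimation at cusps, but their domain is known. Tracking of smooth curves goes back to Hall and Rau (2000) and Hall, Peng and Rau (2001). We know of no earlier minimax rates for locating the cusps of a support.

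Two ideas from detection theory enter our treatment of inward cusps. The upper bound accumulates evidence along a long thin strip, in the spirit of Arias-Castro, Donoho and Huo (2006). The lower bound hides the cusp along a random path whose overlap with an independent copy has an exponential tail. Such paths are due to Benjamini, Pemantle and Peres (1998), and were used for detection on lattices by Arias-Castro, Candès, Helgason and Zeitouni (2008) and Berger and Peres (2013). We construct a version with prescribed Hölder smoothness.

## 2. Methodology

**2.1. Overview.** Let $\mathcal S$ be the support and $\Gamma$ its boundary. We are given $\nu$, $\beta$ and a line segment $\mathcal L$ that meets $\Gamma$. A set is *empty* if it contains no data, and *occupied* otherwise. Put
$$m=\lceil\beta\rceil-1,\qquad n=\lceil\log\nu\rceil,\qquad r=1/\log\nu .$$
We use three bandwidths and two thicknesses:
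$$b=\nu^{-1/(\beta+1)},\qquad h=(\nu^{-1}\log\nu)^{1/(\beta+1)},\qquad H=nb,\qquad \varepsilon=b^\beta,\qquad \delta=h^\beta .$$
Thus $b\ll h\ll H$, the ratios being of logarithmic size, and
$$\nu b\varepsilon=1,\qquad \nu h\delta=\log\nu. \tag{2.1}$$

For a function $v$ on an interval, write
$$[v]=\sup_{x\ne x'}\frac{|v^{(m)}(x)-v^{(m)}(x')|}{|x-x'|^{\beta-m}} .$$
Let $\mathcal H(M)$ consist of the functions with $[v]\le M$ and $|v^{(l)}|\le M$ for $1\le l\le m$.

The algorithm first follows the boundary at bandwidth $h$. It detects a corner when two nearby boundary points cannot lie on one smooth arc, and then measures how quickly the corner opens. A corner that opens quickly is located by extrapolation. Otherwise it is a *spike* or a *crack*, according as it points outwards or inwards. A spike is followed through its data, and a crack through empty strips of length $H$.

There are three tuning constants: an integer $B$ and positive numbers $A$ and $K$.

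**2.2. Testing a boundary point.** A *candidate* consists of a centre $Q\in\delta\mathbb Z^2$, an angle $\theta\in\delta\mathbb Z\cap[0,2\pi)$ and a polynomial $p(x)=\sum_{l=2}^m a_lx^l$ with coefficients in $\delta\mathbb Z\cap[-B,B]$. When $m=1$, $p=0$.

Take coordinates with origin $Q$ and $x$-axis in direction $\theta$. Put $N=4m+2$, divide $[-h,h]$ into $2N$ equal intervals $I_l$, and define the boxes
$$D_l^\pm=\{(x,y):x\in I_l,\ A\delta\le\pm(y-p(x))\le2A\delta\}.$$
The candidate *passes* if every $D_l^+$ is empty and every $D_l^-$ is occupied. Its *tangent line* is the $x$-axis of these coordinates.

**2.3. Ribbons.** A *frame* is one of the $B$ coordinate systems obtained by rotating the standard one through a multiple of $2\pi/B$. For each frame and each $t\in b\mathbb Z\cap[-B,B]$, consider the functions $u\in\mathcal H(B)$ on $[t,t+H]$ with $|u(t)|\le B$. Fix a smallest subset of them that approximates each of them uniformly to within $\varepsilon$. For $u$ in this subset, call
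$$\{(x,y):t\le x\le t+H,\ |y-u(x)|\le A\varepsilon\}$$
a *ribbon*, and call $(t,u(t))$ its *head*. The numbers of candidates and of ribbons are polynomial in $\nu$; see Lemma 5.2.

**2.4. Details of the algorithm.** Ties are broken by a fixed measurable rule. If a required quantity does not exist, or no point is confirmed, the algorithm returns the origin.

*Step (i): Tracking.* Divide the plane into squares of side $h$. To *visit* a square is to test all candidates centred within $10h$ of its centre. The centres of those that pass are recorded as *confirmed points*, together with their tangent lines. The square is *active* if at least one passes. Visit the squares that meet $\mathcal L$. Then visit the eight neighbours of each active square, never visiting a square twice, until none remain.

*Step (ii): Detecting corners.* A confirmed point is an *alarm* if another confirmed point, within $Bh$ of it, lies at distance at least $h$ from one of its tangent lines. Link alarms that are at most $r$ apart, and declare one corner for each connected group. The remaining steps are carried out for each group.

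Choose an alarm $Q$ in the group, and let $U$ be the disc of radius $r$ about it. Among confirmed points whose distance from $Q$ is in $[r,r+h]$, let $Q_1,Q_2$ be a pair furthest apart. From now on use the frame whose positive $x$-axis is closest in direction to $Q_1+Q_2-2Q$.

*Step (iii): Classifying the corner.* Let $\tilde g_1(x)$ and $\tilde g_2(x)$ be the least and greatest ordinates of confirmed points in $U$ with abscissa in $[x-\delta,x+\delta]$, when there are any. Put
$$\tilde w=\tilde g_2-\tilde g_1,\qquad \bar x=\min\{x:\tilde w(x)\ge H^\beta\},\qquad x^*=\bar x+4h .$$
Declare the corner concave if the disc of radius $h/B$ about $(x^*,\tilde g_2(x^*)+h)$ is occupied, and convex otherwise.

Let $\hat\gamma$ be the least $j\in\{1,\dots,m\}$ with $\tilde w(x^*)\ge rh^j$, and go to step (iv). If there is no such $j$, go to step (v) for a convex corner and to step (vi) for a concave one.

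*Step (iv): Extrapolation.* All polynomials in this step have degree at most $m$. Let $\tilde p_i$ interpolate $\tilde g_i$ at $x^*,x^*+h,\dots,x^*+mh$. Let $\check x$ be the zero of $(\tilde p_2-\tilde p_1)^{(\hat\gamma-1)}$ nearest to $\bar x$, and put $\check P=(\check x,\tilde p_1(\check x))$.

Now refit at bandwidth $b$. Let $x_1$ be the least multiple of $b$ with $x_1\ge\check x+b$. Divide $J=[x_1,x_1+b]$ into $2m+1$ equal parts, and call the odd-numbered parts $J_0,\dots,J_m$. For $i=1,2$, retain the data $(X,Y)$ with $X\in J$ and $|Y-\tilde p_i(X)|\le H^\beta$.

The declared type tells us on which side of the $i$th arc the support lies. If it lies below, let $\hat p_i$ minimise
$$\max_{0\le l\le m}\ \min_{(X,Y):\,X\in J_l}\{p(X)-Y\} \tag{2.2}$$
over polynomials with $p(X)\ge Y$ for all retained data. If it lies above, use the mirror image of this rule.

Let $x'$ be the zero of $(\hat p_2-\hat p_1)^{(\hat\gamma-1)}$ nearest to $\check x$. The corner estimate $\widehat P$ is the projection of $(x',\hat p_1(x'))$ onto the closed disc of radius $Kh^{\beta+1-\hat\gamma}$ about $\check P$. The *completion* consists of the graphs of $\tilde p_1$ and $\tilde p_2$ between the abscissa of $\widehat P$ and $x^*$.

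*Step (v): Spikes.* The completion consists of the data in $U$ with abscissa at most $\bar x$. The leftmost of them is $\widehat P$.

*Step (vi): Cracks.* Start at $(\bar x,\tilde g_1(\bar x))$, and let $t$ run downwards through the multiples of $b$ not exceeding $\bar x$. For each $t$, look for an empty ribbon over $[t,t+H]$ whose head is within $H$ of the current position, and move to that head. Stop at the first failure. The completion consists of the heads reached, and the last of them is $\widehat P$.

The boundary estimate $\widehat\Gamma$ is the union of the confirmed points and the completions.

## 3. Theoretical properties

**3.1. Regularity conditions.** Fix $\beta>1$ and $L\ge2$. We assume that $\mathcal S$ is the compact region bounded by a Jordan curve $\Gamma$, with corners $P_1,\dots,P_k$, $k\ge0$, and that the following hold.

(a) $\Gamma$ lies in the disc of radius $L$ about the origin and has length in $[1/L,L]$. Distinct corners are at least $1/L$ apart along $\Gamma$. The arc-length parametrisation belongs to $\mathcal H(L)$ on each arc with no corner in its interior.

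(b) The interior angle at each corner differs from $\pi$ by at least $1/L$. The values $0$ and $2\pi$ are allowed.

(c) Two points whose distance along $\Gamma$ is $s$ are at least $L^{-1}\min(s,1)^L$ apart in the plane.

(d) Each $P_j$ has an *order* $\gamma_j\le L$, with $\gamma_j\in\{1,\dots,m\}\cup[\beta,\infty)$, in the following sense. Consider the two arcs of length $1/(2L)$ issuing from $P_j$. If $Z$ lies on one of them and $|Z-P_j|\le1/(4L)$, then its distance from the other is between $L^{-1}|Z-P_j|^{\gamma_j}$ and $L|Z-P_j|^{\gamma_j}$.

(e) $\mathcal L$ has length at most $L$, and contains a point of $\Gamma$ at distance at least $1/L$ from every corner.

Call these conditions $(\mathrm C_{\mathcal S})$. A corner is *convex* or *concave* according as its interior angle is less or greater than $\pi$; this is its *type*. Order $1$ means an ordinary corner, and any higher order means a cusp. Spikes and cracks are, respectively, the convex and concave corners of order at least $\beta$.

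By Taylor's theorem, two arcs of smoothness $\beta$ cannot meet with a non-integer order below $\beta$, so (d) omits no finite order. Condition (c) quantifies the absence of self-intersections. A fixed Jordan curve with the other properties satisfies it once $L$ is large enough.

The data form a Poisson process of intensity $\nu f$, where

$(\mathrm C_f)$ $f$ is nonnegative and integrable, vanishes outside $\mathcal S$, and is at least $1/L$ on the set $\mathcal S_0$ of points of $\mathcal S$ within $1/L$ of $\Gamma\cup\mathcal L$.

No smoothness of $f$ is assumed.

**3.2. Main results.** Define
$$\rho_j=\begin{cases}\nu^{-(\beta+1-\gamma_j)/(\beta+1)}&\text{if }\gamma_j<\beta,\\[2pt] \nu^{-1/(\gamma_j+1)}&\text{if }P_j\text{ is a spike},\\[2pt] \nu^{-\beta/\{\gamma_j(\beta+1)\}}&\text{if }P_j\text{ is a crack}.\end{cases}$$
For $z\ge1$, put $e_j(z)=\min(z\rho_j,\,h^{\beta+1-\gamma_j})$ if $\gamma_j<\beta$, and $e_j(z)=z\rho_j$ otherwise. Write $d_{\rm H}$ for Hausdorff distance. A maximum over no corners is zero.

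Let $\mathcal E(C,z)$ be the event that all of the following hold.

(I) Exactly $k$ corners are declared, one for each $P_j$. Each has the correct type, and $\hat\gamma_j=\gamma_j$ whenever $\gamma_j<\beta$.

(II) $|\widehat P_j-P_j|\le Ce_j(z)$ for every $j$.

(III) $d_{\rm H}(\widehat\Gamma,\Gamma)\le C\{h^\beta+\max_je_j(z)\}$.

(IV) For each confirmed point and recorded tangent line, there is a point of $\Gamma$ within $Ch^\beta$ at which a tangent line, possibly one-sided, makes angle at most $Ch^{\beta-1}$ with the recorded one.

(V) Each point of $\Gamma$ at distance at least $C(h+h^{\beta/\gamma_j})$ from every $P_j$ is within $h^\beta$ of a confirmed point.

(VI) The visits in step (i) and the moves in step (vi) number at most $C/h$. All data used lie within $Ch$ of $\Gamma\cup\mathcal L$, except that step (vi) uses data within $CH$ of $\Gamma$.

**Theorem 3.1.** *Let $\beta>1$, $L\ge2$ and $\lambda\ge1$. Choose $B$, then $A$, then $K$ sufficiently large, depending only on these numbers and the preceding choices. Then there is a constant $C$ such that, whenever $(\mathrm C_{\mathcal S})$ and $(\mathrm C_f)$ hold,*
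$$\Pr\{\mathcal E(C,z)\}\ge1-C(e^{-z}+\nu^{-\lambda})\qquad\text{for all } z\ge1,\ \nu\ge3 .$$

Suppose $\beta=2$ and there are no cusps. Taking $z=\lambda\log\nu$ gives the accuracies $h^2$ for corners and curve and $h$ for tangents, the step count $O(1/h)$ and the failure probability $O(\nu^{-\lambda})$ that Cheng and Hall obtain at their optimal bandwidth. Keeping $z$ fixed gives the sharper corner rate $O_p(\nu^{-2/3})$.

The proof uses the Poisson assumption only through the bound (5.1) below. The theorem therefore also holds for $\nu$ independent observations when $f$ is a probability density.

For the converse, fix $\beta$, $\mathcal L$ and a finite list of corner types and orders, the orders lying in $\{1,\dots,m\}\cup[\beta,\infty)$. Let $\mathcal C_L$ be the class of pairs $(\mathcal S,f)$ that satisfy $(\mathrm C_{\mathcal S})$ and $(\mathrm C_f)$ and have this list of corners.

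**Theorem 3.2.** *If $L$ is sufficiently large, there is $c>0$ such that, for all large $\nu$ and each $j$,*
$$\inf_{\widetilde P}\ \sup_{\mathcal C_L}\ \Pr\{|\widetilde P-P_j|\ge c\rho_j\}\ge\tfrac14 . \tag{3.1}$$
*This holds even if $f$ is the indicator of $\mathcal S$, and $\mathcal S$ is known outside a fixed neighbourhood in which $P_j$ is the only corner. Moreover,*
$$\inf_{\widetilde\Gamma}\ \sup_{\mathcal C_L}\ E\,d_{\rm H}(\widetilde\Gamma,\Gamma)\asymp(\nu^{-1}\log\nu)^{\beta/(\beta+1)}+\max_j\rho_j . \tag{3.2}$$
*The infima are over all estimators.*

## 4. Illustration

The table gives the exponent $\kappa$ in the optimal rate $\nu^{-\kappa}$ for locating a corner.

| order $\gamma$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| $\beta=2$, convex | 2/3 | 1/3 | 1/4 | 1/5 | 1/7 |
| $\beta=2$, concave | 2/3 | 1/3 | 2/9 | 1/6 | 1/9 |
| $\beta=4$, convex | 4/5 | 3/5 | 2/5 | 1/5 | 1/7 |
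| $\beta=4$, concave | 4/5 | 3/5 | 2/5 | 1/5 | 2/15 |

Two tangent circular arcs, for example, form a cusp of order $2$. Knowing that the arcs have four bounded derivatives, rather than two, improves the rate there from $\nu^{-1/3}$ to $\nu^{-3/5}$. Whenever a cusp is present, the second term of (3.2) dominates.

Informally, the three regimes arise as follows. If $\gamma<\beta$, the tip is a simple zero of the $(\gamma-1)$th derivative of the width, and that derivative can be estimated to within $b^{\beta+1-\gamma}$. A spike can be followed until the area that remains is about $1/\nu$. A crack can be followed only until its width is about $\varepsilon$, because the point cloud contains long smooth empty channels of that order of width by chance. The three rates agree at $\gamma=\beta$.

## 5. Proof of Theorem 3.1

**5.1. Preliminaries and outline.** Sections 5.2 and 5.3 show that tracking, detection and classification succeed on a single event of probability $1-O(\nu^{-\lambda})$. Sections 5.4–5.6 treat the three kinds of corner, and section 5.7 collects the results.

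We may assume that $\nu$ is large, by increasing $C$. We may also assume $z\le\lambda\log\nu$, since $\mathcal E(C,z)$ increases with $z$. All estimates are uniform over the class. Constants $C_0$ depend only on $\beta,L,B$; in particular they do not depend on $A$. Constants $c,C$ may also depend on $A$ and $\lambda$, and depend on $K$ only in bounds involving $\widehat P$.

Almost surely all data lie in $\mathcal S$. For a deterministic set $D$, writing $|\cdot|$ for area,
$$\Pr(D\text{ is empty})\le\exp(-\nu|D\cap\mathcal S_0|/L). \tag{5.1}$$

**Lemma 5.1.** *Suppose $[v]\le M_1$, and $|v|\le M_2$ at $m+1$ points whose mutual distances lie in $[\ell/a,a\ell]$. If $q\ge1$ and $x$ is within $q\ell$ of one of these points, then*
$$|v^{(l)}(x)|\le C(\beta,a)\,q^\beta\ell^{-l}(M_2+M_1\ell^\beta),\qquad0\le l\le m .$$

*Proof.* Let $T$ be the Taylor polynomial of degree $m$ at that point, $x_1$ say. Then $|(v-T)^{(l)}(x)|\le M_1|x-x_1|^{\beta-l}$. In particular, $|T|\le M_2+M_1(a\ell)^\beta$ at all $m+1$ points. Now differentiate Lagrange's interpolation formula for $T$. ∎

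**Lemma 5.2.** *Let $i,M\ge1$. Consider the functions on an interval of length $ib$ that satisfy $[v]\le2B$ and, at a given endpoint, $|v^{(l)}|\le Mb^{\beta-l}$ for $0\le l\le m$. They can be partitioned into at most $(C_0M)^{m+1}e^{C_0i}$ classes, each of diameter at most $\varepsilon$ in the uniform norm.*

*Proof.* Specify the $l$th derivative at the endpoint to within $b^{\beta-l}/\{2(m+1)i^l\}$, for each $l$. This fixes the Taylor polynomial to within $\varepsilon/2$, and there are at most $(C_0Mi^m)^{m+1}$ choices.

Divide the Taylor remainder by $(ib)^\beta$ and rescale its domain to $[0,1]$. Its derivatives of orders $0,\dots,m$ and its seminorm are then at most $2B$. By Kolmogorov and Tikhomirov (1961), for $0<\eta<1$ such functions can be covered by $\exp(C_0\eta^{-1/\beta})$ sets of diameter $\eta$. Take $\eta=i^{-\beta}/2$. ∎

With $i=n$ and $M=B/\varepsilon$, the lemma shows that there are at most $\nu^{C_0}$ ribbons.

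*Local geometry.* By (a) and the inverse function theorem, there is $B_0=B_0(\beta,L)\ge1$ with the following property. A smooth subarc of $\Gamma$ whose tangent stays within angle $\pi/2-1/(8L)$ of the $x$-axis is the graph of a function in $\mathcal H(B_0)$. We take $B\ge\max(8B_0+1,\,8\pi L)$.

By (c), the arc of length $2r$ centred at $Z\in\Gamma$ contains every point of $\Gamma$ within $O(h)$ of $Z$, and its ends are at distance $\gg h$ from $Z$. It contains at most one corner. It therefore consists of at most two smooth *branches*, along each of which the tangent turns by $o(1)$.

Let $P$ be a corner of order $\gamma$, and let $\tau_1,\tau_2$ be the unit tangents pointing away from it. By (b), $|\tau_1+\tau_2|\ge c$. Call a frame *admissible* if its positive $x$-axis is within angle $2\pi/B$ of $\tau_1+\tau_2$. There are between one and three admissible frames, and in each of them both $\tau_i$ are within $\pi/2-1/(4L)$ of that axis.

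Write $P=(x_0,y_0)$ in such a frame. By (a) and (c), there is a small $r_0=r_0(\beta,L)$ such that, in the rectangle
$$\mathcal R=\{|x-x_0|\le r_0,\ |y-y_0|\le2B_0r_0\},$$
$\Gamma$ consists of the graphs of two functions $g_1\le g_2$ in $\mathcal H(B_0)$ on $[x_0,x_0+r_0]$, and $\mathcal S\cap\mathcal R\subset\mathcal S_0$. By the Jordan curve theorem, $\mathcal S\cap\mathcal R$ is the region between the graphs if $P$ is convex, and the closure of its complement in $\mathcal R$ if $P$ is concave.

Distance to a Lipschitz graph is comparable with vertical distance. Hence (d) gives
$$w(x):=g_2(x)-g_1(x)\asymp(x-x_0)^\gamma,\qquad x_0\le x\le x_0+r_0. \tag{5.2}$$
We extend each $g_i$ to the left of $x_0$ by its Taylor polynomial of degree $m$. This does not increase $[g_i]$.

**5.2. Confirmed points.** Let $\mathcal F$ be the event that every box $D_l^\pm$ contained in $\mathcal S_0$, and every disc of radius $h/B$ contained in $\mathcal S_0$, is occupied.

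There are $O(\nu^{m+2})$ such boxes. By (2.1) and (5.1), each is empty with probability at most $\nu^{-A/(NL)}$. Each disc contains a cell of a fixed grid of mesh $h/(2B)$, and $\nu h^2$ exceeds a positive power of $\nu$ because $\beta>1$. So $\Pr(\mathcal F)\ge1-C\nu^{-\lambda}$ if $A$ is large. From now on, statements about the algorithm are made on $\mathcal F$.

Put
$$\sigma_j=3h+(4AL\delta)^{1/\gamma_j},$$
and call $Z\in\Gamma$ *visible* if $|Z-P_j|\ge\sigma_j$ for all $j$. Note that $\sigma_j\le4h$ if $\gamma_j<\beta$, and $\sigma_j\le C\delta^{1/\gamma_j}$ otherwise.

**Lemma 5.3.** *(a) Every passing candidate centred within $1/(2L)$ of $\Gamma\cup\mathcal L$ has the accuracy stated in (IV).*

*(b) For each visible $Z$, there is a passing candidate centred within $\delta$ of $Z$ whose tangent line is within angle $\delta$ of the tangent at $Z$.*

*Proof.* (a) The box $D_l^-$ meets $\mathcal S$, and on $\mathcal F$ the empty box $D_l^+$ is not contained in $\mathcal S$. So each connected set $\{x\in I_l,\ |y-p(x)|\le2A\delta\}$ meets $\Gamma$.

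Take the $2m+1$ alternate intervals in $[-h,0]$. There are at most two branches nearby, so one branch meets $m+1$ of the corresponding sets. It does so at abscissae at least $h/N$ apart. The chord between two of these points has slope $o(1)$. The branch is therefore the graph of a function in $\mathcal H(B_0)$ with slope $o(1)$. The same argument gives a branch for $[0,h]$.

At least one of these two graphs is defined at $x=0$. Otherwise the first would end at a corner with abscissa in $[-h,0)$, and the second at a corner with abscissa in $(0,h]$, whereas there is at most one corner nearby. Call that graph $g$. Lemma 5.1, applied to $g-p$ with $\ell=h$, gives $|g(0)|\le C\delta$ and $|g'(0)|\le Ch^{\beta-1}$.

(b) Take the lattice point nearest $Z$, and a permitted angle within $\delta$ of the tangent, oriented so that $\mathcal S$ lies below. Since $Z$ is at least $3h$ from each corner, its branch is a graph $g$ whose domain contains $[-h,h]$. Here $|g(0)|\le2\delta$ and $h|g'(0)|\le C_0\delta$. Rounding the remaining Taylor coefficients gives a permitted $p$ with $|g-p|\le C_0\delta$ on $[-h,h]$. Take $A>C_0$. Then $D_l^+$ lies strictly above the graph and $D_l^-$ strictly below it, both within vertical distance $3A\delta$.

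If a second branch is present, it meets the first at some $P_j$. The graph over $[-h,h]$ is at distance at least $\sigma_j-2h$ from $P_j$. By (d), it is at distance at least $4A\delta$ from the second branch. Hence $D_l^+$ is disjoint from $\mathcal S$ and $D_l^-\subset\mathcal S_0$, and the candidate passes. ∎

By part (a) and induction, every active square has its centre within $11h$ of $\Gamma$. So all visited squares lie within $O(h)$ of $\Gamma\cup\mathcal L$, and there are $O(1/h)$ of them. This proves (IV), and (VI) as far as step (i) is concerned.

The visible set is $\Gamma$ with one short arc removed at each corner. The ends of that arc are at most $8h$ apart if $\gamma_j<\beta$. By (d), they are $O(\sigma_j^{\gamma_j})=O(\delta)$ apart otherwise. Join each such pair of ends by a segment. The resulting set is connected, meets $\mathcal L$, and lies within $4h$ of the visible set. By part (b), every square that meets it is active when visited. All these squares are therefore visited, and every candidate supplied by part (b) is confirmed. This proves (V).

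**5.3. Detecting and classifying corners.** Suppose a confirmed point $Q'$ makes $Q$ an alarm. Let $Z',Z\in\Gamma$ be the points associated with them by (IV). By (c), the shorter arc from $Z$ to $Z'$ has length $O(h^{1/L})$. If it contained no corner, its tangent would turn by $o(1)$, and $Q'$ would be at distance $o(h)$ from the tangent line of $Q$. Hence every alarm is within $Ch^{1/L}=o(r)$ of a corner.

Conversely, fix a corner $P$ and an admissible frame, and drop the subscript $j$. Choose $x$ with $w(x)=8B_0h$. Since $|w'|\le2B_0$, we have $x-x_0\ge4h$. By (5.2), also $x-x_0\gg\delta^{1/\gamma}$. So both points $(x,g_i(x))$ are visible. They are $8B_0h$ apart, and each is at distance at least $4h$ from the tangent at the other. The confirmed points that approximate them produce an alarm.

Distinct corners are a fixed distance apart, so there is exactly one group of alarms for each corner.

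In step (ii), each confirmed point $Q'$ in the annulus satisfies $(Q'-Q)/r=\tau_i+o(1)$ for $i=1$ or $2$, and both possibilities occur. A pair furthest apart therefore satisfies
$$(Q_1+Q_2-2Q)/r=\tau_1+\tau_2+o(1).$$
Indeed, if both members correspond to the same $\tau_i$, maximality forces $\tau_1-\tau_2=o(1)$. The chosen frame is thus admissible. It is random, so each probability bound below is applied to all the admissible frames.

By (IV), Lemma 5.3(b) and the Lipschitz property of the $g_i$,
$$\begin{aligned}\tilde w(x)&\le w(\max(x,x_0))+C\delta&&\text{wherever }\tilde w\text{ is defined},\\ |\tilde g_i(x)-g_i(x)|&\le C\delta&&\text{for }x_0+\sigma\le x\le x_0+r^2 .\end{aligned} \tag{5.3}$$
Combine this with (5.2) and $\delta\ll H^\beta\ll rh^m$. If $\gamma<\beta$, we obtain
$$0<\bar x-x_0\le4h,\qquad\tilde w(x^*)\asymp h^\gamma. \tag{5.4}$$
If $\gamma\ge\beta$, we obtain
$$\bar x-x_0\asymp H^{\beta/\gamma}\gg\sigma,\qquad\tilde w(x^*)\le CH^\beta. \tag{5.5}$$
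So step (iii) gives $\hat\gamma=\gamma$ in the first case, and finds no $j$ in the second.

The disc used in that step lies above the graph of $g_2$, by (5.3) and $B\ge8B_0$. On $\mathcal F$ it is occupied exactly when $P$ is concave. This proves (I).

**5.4. Corners of order below $\beta$.** Here $\gamma\le m$ and $\rho=b^{\beta+1-\gamma}$. By (5.2) and Taylor's theorem,
$$w^{(\gamma-1)}(x_0)=0,\qquad w^{(\gamma)}\ge c\ \text{ on a fixed neighbourhood of }x_0. \tag{5.6}$$
By (5.3), (5.4) and Lemma 5.1,
$$|(\tilde p_i-g_i)^{(l)}(x)|\le Ch^{\beta-l}\qquad(|x-x_0|\le10h,\ 0\le l\le m). \tag{5.7}$$

On this interval $(\tilde p_2-\tilde p_1)^{(\gamma-1)}$ has derivative at least $c/2$, and its value at $x_0$ is $O(h^{\beta+1-\gamma})$. It has exactly one zero there, at distance $O(h^{\beta+1-\gamma})$ from $x_0$. By (5.4), this is the zero nearest $\bar x$. Hence
$$|\check P-P|\le C_1h^{\beta+1-\gamma}=o(b), \tag{5.8}$$
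where $C_1$ does not depend on $K$. Take $K\ge C_1$.

It follows that $x_1$ is one of at most three multiples of $b$ in $[x_0+b/2,\,x_0+3b]$. For each of these deterministic choices, and each $i$ and $l$, consider the strip over $J_l$ that adjoins the graph of $g_i$ on the side of $\mathcal S$ and has vertical thickness $L(2m+1)z\varepsilon$. On $J$,
$$z\varepsilon\ll H^\beta\ll b^\gamma\le Cw. \tag{5.9}$$
So each strip lies in $\mathcal S_0$. Its area is $Lz/\nu$, and by (5.1) all the strips are occupied outside an event of probability $Ce^{-z}$. Assume that they are.

Suppose the support lies below $g_i$; the other case is symmetric. By (5.7) and (5.9), the retained data all lie on or below the graph of $g_i$, and they include the data in the adjoining strips. The Taylor polynomial of $g_i$ at $x_1$, raised by $B_0\varepsilon$, is therefore feasible. It gives (2.2) a value at most $Cz\varepsilon$, and so does the minimiser $\hat p_i$.

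Consequently each $J_l$ contains a point at which $\hat p_i-g_i\le Cz\varepsilon$. It also contains a point at which $\hat p_i-g_i\ge-Cz\varepsilon$, namely the abscissa of a datum in the strip. By continuity it contains a point at which $|\hat p_i-g_i|\le Cz\varepsilon$. Lemma 5.1 now gives
$$|(\hat p_i-g_i)^{(l)}(x)|\le Czb^{\beta-l}\qquad(|x-x_0|\le4b,\ 0\le l\le m).$$

Since $zb^{\beta-\gamma}\to0$, we can use (5.6) as before. The function $(\hat p_2-\hat p_1)^{(\gamma-1)}$ has exactly one zero in this interval, within $Cz\rho=o(b)$ of $x_0$. By (5.8), that zero is $x'$. Thus $(x',\hat p_1(x'))$ is within $Cz\rho$ of $P$.

The disc onto which we project contains $P$. Projection therefore does not increase the distance to $P$, and it leaves that distance at most $2Kh^{\beta+1-\gamma}$. This proves (II) for $P$. By (5.7), the completion is within Hausdorff distance $C\{\delta+e(z)\}$ of the part of $\Gamma\cap\mathcal R$ with $x\le x^*$.

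**5.5. Spikes.** Here $\rho=\nu^{-1/(\gamma+1)}\ge b$. Put $s=C_2z\rho$. For $1\le l\le r^2/s$, let $W_l$ be the part of $\mathcal S\cap\mathcal R$ over $[x_0+(l-1)s,\,x_0+ls]$. By (5.2),
$$\nu|W_l|\ge c\,l^\gamma(C_2z)^{\gamma+1}\ge Llz$$
if $C_2$ is large. So all the $W_l$ are occupied outside an event of probability $\sum_le^{-lz}\le2e^{-z}$. Assume that they are.

The completion contains at least one point. Indeed, the candidate confirmed near $(x_0+\sigma,\,g_1(x_0+\sigma))$ has data within $2h$ of its centre, and $\bar x-x_0\gg\sigma\ge h$. Thus $\widehat P$ is the leftmost datum in $U$. It lies in $W_1$, which proves (II).

By (5.2) and (5.5), $w\le CH^\beta=o(b)$ on $[x_0,\bar x]$. So the completion lies within $o(b)$ of $\Gamma$. Conversely, a point of $\Gamma\cap\mathcal R$ with $x\le\bar x-s$ is within $Cs$ of a datum in the same $W_l$, and that datum belongs to the completion. A point with $\bar x-s<x\le\bar x$ is within $Cs$ of a visible point, and hence of a confirmed point.

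**5.6. Cracks.** Here $\rho=\varepsilon^{1/\gamma}\ge b$. The danger is that step (vi) overshoots the tip, or strays sideways, along a channel that is empty by chance. A union bound over all ribbons limits the overshoot only to $H$. To do better we use the fact that a ribbon which runs along the crack for one bandwidth has its derivatives nearly determined there.

Let $C_3$ be such that $\bar x\le x_0+C_3H^{\beta/\gamma}$ in (5.5).

**Lemma 5.4.** *Fix an admissible frame at a crack. Outside an event of probability $C(e^{-z}+\nu^{-\lambda})$, every empty ribbon of this frame that is contained in $\mathcal R$ and has $t\le x_0+C_3H^{\beta/\gamma}$ satisfies*
$$t\ge x_0-zb,\qquad|u(t)-g_1(t)|\le Cn^\beta H^\beta=o(b).$$

*Proof.* Divide $[t,t+H]$ into $n$ blocks of length $b$, numbered from the left. Call a block *buried* if, for a set of abscissae in it of measure at least $b/2$, the whole vertical section of the ribbon lies in $\mathcal S$. This property does not depend on the data.

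If all its blocks are buried, a ribbon has area at least $nAb\varepsilon=An/\nu$ in $\mathcal S_0$. The probability that some such ribbon is empty is at most $\nu^{C_0}e^{-An/L}\le\nu^{-\lambda}$ when $A$ is large. So we may assume that each empty ribbon in $\mathcal R$ has an unburied block.

In an unburied block, the section meets the crack for a set of abscissae of measure more than $b/2$. That set cannot be covered by $m$ intervals of length $b/(2m)$. It therefore contains $m+1$ points at least $b/(4m)$ apart. At each of them,
$$x>x_0,\qquad|u(x)-g_1(x)|\le A\varepsilon+w(x). \tag{5.10}$$
For the ribbons in the statement, $w(x)\le CH^\beta$ at these points, because $H\le H^{\beta/\gamma}$. Lemma 5.1, with $\ell=b$ and $q=n$, gives the second assertion.

Now consider the ribbons in $\mathcal R$ with $t<x_0-zb$ whose first unburied block is the $i$th. By (5.10), $t+ib>x_0$. So $i>z$, and for each $i$ there are at most $i$ possible values of $t$. Fix $i$ and $t$.

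The points in (5.10) satisfy $x-x_0\le ib$. Since $\gamma\ge\beta$, we have $w(x)\le Ci^\beta\varepsilon$ there. Lemma 5.1 gives
$$|(u-g_1)^{(l)}(t+ib)|\le Ci^\beta b^{\beta-l},\qquad0\le l\le m .$$
Apply Lemma 5.2 to $u-g_1$ on $[t,t+ib]$. Our ribbons fall into at most $Ci^{\beta(m+1)}e^{C_0i}$ classes, within each of which the functions $u$ differ by at most $\varepsilon$ on this interval.

Choose a member $u_*$ of a class. Every ribbon of the class contains
$$\{t\le x\le t+(i-1)b,\ |y-u_*(x)|\le(A-1)\varepsilon\}.$$
The first $i-1$ blocks of $u_*$ are buried, so this set has area at least $(A-1)(i-1)/\nu$ in $\mathcal S_0$. By (5.1), the probability that any of the ribbons under consideration is empty is at most
$$\sum_{i>z}Ci^{1+\beta(m+1)}\exp\{C_0i-(A-1)(i-1)/L\}.$$
Since $C_0$ does not depend on $A$, we can require $(A-1)/L\ge C_0+2$. The sum is then at most $Ce^{-z}$. ∎

Work outside the exceptional event of the lemma. By (5.3) and (5.5), step (vi) starts within $C\delta$ of the graph of $g_1$. By induction, every ribbon examined lies in $\mathcal R$ and within $CH$ of $\Gamma$, and every head reached is within $o(b)$ of the extended graph of $g_1$ and has $t\ge x_0-zb$.

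The search cannot stop too early. By (5.2), there is $C_4$ such that $w(x)>2(A+1)\varepsilon$ whenever $x\ge x_0+C_4\rho$. Let $t\ge x_0+C_4\rho$, and take a ribbon over $[t,t+H]$ whose function $u$ is within $\varepsilon$ of $(g_1+g_2)/2$. It lies strictly between the graphs, so it is empty. Its head is within $Cb<H$ of the current position. The search therefore succeeds at $t$.

The first value of $t$ is in this range, because $\bar x-x_0\asymp n^{\beta/\gamma}\rho$. Hence the last head has
$$x_0-zb\le t\le x_0+C_4\rho+b,$$
which proves (II).

The heads have abscissae spaced $b$ apart, and $w=o(b)$ on $[x_0,\bar x]$. So the completion is within Hausdorff distance $Cz\rho$ of the part of $\Gamma\cap\mathcal R$ with $x\le\bar x$. The number of moves is $O(H^{\beta/\gamma}/b)=o(1/h)$.

**5.7. Conclusion.** There are at most $L^2$ corners, each with at most three admissible frames. The exceptional events therefore have total probability at most $C(e^{-z}+\nu^{-\lambda})$. Outside them we have proved (I), (II), (IV) and (V).

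Every confirmed point is within $C\delta$ of $\Gamma$, and every visible point is within $\delta$ of a confirmed point. Sections 5.4–5.6 give the corresponding bounds for the completions and for the points that are not visible. This proves (III). Steps (iii)–(v) use only data within $Ch$ of $\Gamma$, so (VI) follows from sections 5.2 and 5.6. ∎

## 6. Proof of Theorem 3.2

**6.1. Reduction to testing.** Let $\Pi_{\mathcal S}$ be the law of a Poisson process of constant intensity $\nu$ on $\mathcal S$. Suppose two priors on supports give mixtures of these laws at total variation distance at most $1/2$. Suppose also that every value of the target under the first prior is at least $2s$ from every value under the second. Then any estimator has error at least $s$, with probability at least $1/4$, for some support. This is Le Cam's standard argument.

Let $D$ be a random subset of a bounded set $\mathcal S_*$, and let $D'$ be an independent copy. Then
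$$d_{\rm TV}\big(E\,\Pi_{\mathcal S_*\setminus D},\ \Pi_{\mathcal S_*}\big)\le\tfrac12\big(Ee^{\nu|D\cap D'|}-1\big)^{1/2}. \tag{6.1}$$
Indeed, for fixed $D$ the likelihood ratio is $e^{\nu|D|}\,1\{D\text{ is empty}\}$. The product of two such ratios has mean $e^{\nu|D\cap D'|}$ under $\Pi_{\mathcal S_*}$, and (6.1) follows from the Cauchy–Schwarz inequality.

Fix a base domain with the prescribed corners. Let its boundary contain a straight piece that crosses $\mathcal L$. Near each corner, in local coordinates, let the boundary consist of the graphs $y=0$ and $y=x^\gamma$, $x\ge0$. We perturb one corner at a time.

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For small $\ell$ and $0\le a\le\ell/4$, put
$$w_a(x)=\{x-a\psi(x/\ell)\}^\gamma\quad(x\ge a),\qquad w_a(x)=0\quad(x<a).$$
Then $w_a\le w_0$, with equality for $x\ge\ell$, and
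$$(x-a)^\gamma\le w_a(x)\le2^\gamma(x-a)^\gamma\qquad(x\ge a). \tag{6.2}$$

We replace the two graphs by $y=V(x)$ and $y=V(x)+w_a(x)$, $x\ge a$, where $V$ vanishes for $x\ge\ell$. Provided $V$ and $w_a$ stay in a fixed class $\mathcal H(C)$, (6.2) shows that the new domains satisfy $(\mathrm C_{\mathcal S})$ for one fixed $L$. For (c), note that points on different graphs, with abscissae $x$ and $x'$, are at least $c\{|x-x'|+w_a(x)\}$ apart.

A domain with parameter $0$ and one with parameter $a$ have tips at least $a$ apart, and boundaries at Hausdorff distance at least $a$, whichever functions $V$ are used. Below, $\xi\in(0,1)$ is a small constant.

**6.2. Orders below $\beta$.** Take $V=0$, $\ell=b$ and $a=\xi b^{\beta+1-\gamma}$, and put $\eta=a/b\to0$. For $x\ge a$,
$$w_a(x)-w_0(x)=b^\gamma F(x/b),\qquad F(s)=\{s-\eta\psi(s)\}^\gamma-s^\gamma .$$
Since $\gamma$ is an integer, $F$ and its first $m+1$ derivatives are $O(\eta)$ on $[0,\infty)$. Hence $[w_a-w_0]\le C\eta b^{\gamma-\beta}=C\xi$ on $[a,\infty)$, and the derivatives up to order $m$ tend to zero.

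The domains with parameters $0$ and $a$ are nested. Their areas differ by at most $C\eta b^{\gamma+1}=C\xi/\nu$. For small $\xi$, (6.1) with a deterministic $D$ proves (3.1) for both types.

**6.3. Spikes.** For $\gamma\ge\beta$ we take $a=\ell/4$. Then $w_a(x)=\ell^\gamma F(x/\ell)$ for the fixed function $F(s)=\{s-\psi(s)/4\}^\gamma$, which belongs to $\mathcal H(C)$ on $[\frac14,2]$. Since $\ell^{\gamma-\beta}\le1$ and $w_a(x)=x^\gamma$ for $x\ge\ell$, the functions $w_a$ stay in a fixed class $\mathcal H(C)$.

For a spike, take $V=0$ and $\ell=\xi\nu^{-1/(\gamma+1)}$. The two domains are nested, and their areas differ by at most $\ell^{\gamma+1}\le\xi/\nu$. Again (6.1) proves (3.1).

**6.4. Cracks.** When $\gamma>\beta$, the part of the crack that we must hide has area much larger than $1/\nu$. It would be detected if its position were known, so we randomise its course.

**Lemma 6.1.** *There are constants $C,M$, depending only on $\beta$, and a random function $G$ on $\mathbb R$ with the following properties. It vanishes on $(-\infty,0]$ and satisfies $[G]\le C$. If $G_1$ is an independent copy, and $T$ is the Lebesgue measure of $\{s\ge0:|G(s)-G_1(s)|\le1\}$, then*
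$$Ee^{\xi T}\le(1-\xi M)^{-1}\qquad(0<\xi<1/M).$$

*Proof.* Put $\alpha=(1+\beta)/2$, so that $1<\alpha<\beta$. Let $\phi:\mathbb R\to[0,1]$ be smooth, vanish outside $(0,3)$, and equal $1$ on $[1,2]$. With $\zeta_{ij}$ independent and uniform on $[-1,1]$, set
$$G(s)=\sum_{j\ge0}\ \sum_{i\ge0}2^{j\alpha}\zeta_{ij}\,\phi(2^{-j}s-i).$$
The $j$th inner sum vanishes for $s\le0$ and has seminorm at most $C2^{j(\alpha-\beta)}$. So the series and its first $m$ derivatives converge locally uniformly, and $[G]\le C$.

Let $0\le s'<s$ with $d=s-s'\ge2$. Choose $j\ge0$ with $2^{j+1}\le d<2^{j+2}$, and put $i=\lfloor2^{-j}s\rfloor-1\ge0$. The corresponding bump equals $1$ at $s$ and vanishes on $(-\infty,s']$.

Condition on $G_1$ and on all coefficients of $G$ other than $\zeta_{ij}$. This determines $G$ on $(-\infty,s']$, and leaves $G(s)$ uniform on an interval of length $2\cdot2^{j\alpha}$. The conditional probability that $|G(s)-G_1(s)|\le1$ is therefore at most
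$$\chi(d)=\min\{1,(4/d)^\alpha\}.$$
For $d<2$ we have $\chi(d)=1$, and the bound is trivial.

Apply this successively at $s_q,s_{q-1},\dots,s_1$, where $0=s_0<s_1<\dots<s_q$. We get
$$\Pr\{|G(s_l)-G_1(s_l)|\le1\text{ for }1\le l\le q\}\le\prod_{l=1}^q\chi(s_l-s_{l-1}).$$
Since $\alpha>1$, $M=\int_0^\infty\chi$ is finite. Integrating gives $ET^q\le q!\,M^q$, and summing the exponential series completes the proof. ∎

Take $\ell=\xi\varepsilon^{1/\gamma}$, $a=\ell/4$ and
$$V(x)=\varepsilon\,G\{(\ell-x)/b\}.$$
Since $\varepsilon=b^\beta$, we have $[V]=[G]\le C$. Also $V$ vanishes for $x\ge\ell$, so $|V^{(l)}|\le C\ell^{\beta-l}$ on $[0,\ell]$. Together with the bounds on $w_a$ in section 6.3, this shows that all the domains belong to $\mathcal C_L$. Our two priors use this random $V$, one with width $w_0$ and the other with width $w_a$.

Let $\mathcal S_*$ be the base domain with the part of the crack in $x<\ell$ filled in. Under either prior the support is $\mathcal S_*\setminus D$ up to a null set, where $D$ is the part of the random crack in $x<\ell$.

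The vertical sections of $D$ have length at most $\ell^\gamma\le\xi\varepsilon$. Sections of two independent copies can overlap only where the two functions $V$ differ by at most $\varepsilon$. Thus, by (2.1),
$$\nu|D\cap D'|\le\nu\cdot\xi\varepsilon\cdot bT=\xi T .$$
By Lemma 6.1 and (6.1), both mixtures are within total variation distance $1/4$ of $\Pi_{\mathcal S_*}$ when $\xi$ is small. They are therefore within $1/2$ of each other. Since $a=\xi\rho/4$, this proves (3.1).

**6.5. Hausdorff risk.** By the last paragraph of section 6.1, the same constructions bound the Hausdorff risk below by $c\max_j\rho_j$.

The term $h^\beta$ is classical (Korostelev and Tsybakov, 1993), and we include the short argument. Along the straight piece of the base boundary, mark $M_\nu\asymp1/h$ disjoint intervals of length $3h$. Let $D$ be a dent with profile $\xi\delta\,\phi(\cdot/h)$ over one of them, chosen uniformly at random. The dented domains belong to $\mathcal C_L$, and their boundaries are at Hausdorff distance at least $\xi\delta$ from that of the base domain. Moreover,
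$$Ee^{\nu|D\cap D'|}\le1+\nu^{3\xi}/M_\nu\to1$$
if $3\xi<1/(\beta+1)$. With (6.1), this completes the lower bound in (3.2).

For the upper bound, project $\widehat\Gamma$ onto the disc of radius $L$ about the origin. This does not increase its Hausdorff distance from $\Gamma$, and it bounds that distance by $2L$. Apply Theorem 3.1 with $\lambda=1$, use $e_j(z)\le z\rho_j$ in (III), and integrate the tail bound. The expected error is at most $C(h^\beta+\max_j\rho_j+\nu^{-1})$, which proves (3.2). ∎
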